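# HOW FAST CAN A SIEVE GROW? A SHARP BOUND FOR THE MEAN OF A GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieve estimation of the mean of a Gaussian process is considered, with known covariance and a separable, infinite-dimensional reproducing kernel Hilbert space. Convex sieves are constructed which are strongly consistent whenever the sample size and the sieve index both tend to infinity, with no relation between the two. The cost of such freedom is then determined. Suppose that one nonrandom set is used for all sample sizes $n$ in a range of ratio $K$. Require its maximum likelihood estimator to satisfy, on bounded sets of means, an oracle inequality with variance term $\kappa D/n$ for every truncation dimension $D$. The infimum of $\kappa$ over all sieves is found explicitly. It equals 1 up to a threshold $K_0\approx76.6$, and then increases strictly to 2 as $K\to\infty$. For convex sieves it equals 2 for every $K$.

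*Key words and phrases.* Gaussian process, growth condition, lower bound, maximum likelihood estimation, oracle inequality, sieve.

## 1. Introduction.

Consistency theorems for Grenander's (1981) method of sieves normally limit the speed at which the sieve may grow. For the mean of a Gaussian process, written as a sequence $a\in\ell^2$ of Fourier coefficients, Geman and Hwang (1982) used the ellipsoids

$$\Big\{b\in\ell^2:\ \sum k^2b_k^2\le d\Big\}\tag{1.1}$$

and required $d=O(n^{1/3-\varepsilon})$, where $n$ is the sample size. Beder (1987) used the subspaces

$$V_d=\{b\in\ell^2:\ b_k=0\text{ for }k>d\}.\tag{1.2}$$

He proved strong consistency when $d\to\infty$ and $d=o(n)$, and showed that this rate is best possible for his sieve.

Since the likelihood is almost surely unbounded on $\ell^2$, one might expect every sieve to need such a restriction. We will see that this is not so, and we will find exactly how much efficiency is lost when the choice of the set is no longer tied closely to the sample size.

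**An example.** Consider a Wiener process on $[0,1]$ with unknown mean $m=\sum a_kg_k$, where $g_k(t)=\sqrt2\,\beta_k^{-1}\sin\beta_kt$ and $\beta_k=(k-\frac12)\pi$. The loss $\|\hat a-a\|^2$ is then $\int(\hat m'-m')^2$. Enlarge (1.1) to

$$\mathscr S_d=\Big\{b\in\ell^2:\ \sum k^{1+1/d}\,b_k^2\le d\Big\}.\tag{1.3}$$

The resulting estimator is strongly consistent for *every* sequence $d_n\to\infty$ (Theorem 4.1). The many short axes of (1.3) absorb most of the constraint. In doing so they measure the noise level, and they impose a corresponding penalty on the other coordinates.

To compare such sieves we use Beder's estimator as a benchmark. Its risk over $V_D$ is $D/n+\sum_{k>D}a_k^2$, and the best $D$ depends on the unknown $a$. We therefore ask that a single restricted maximum likelihood estimator (MLE) satisfy

$$E_a\|\hat a-a\|^2\le\frac{\kappa D+C}{n}+C\sum_{k>D}a_k^2\qquad\text{for all integers }D\ge0,\tag{1.4}$$

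uniformly on bounded sets of $a$. We also ask that the same nonrandom set serve for all sample sizes in a range of ratio $K$.

Our main result, Theorem 2.1, gives the infimum $\kappa_*(K)$ of the possible constants $\kappa$. It is 1 for $K\le K_0\approx76.6$, and it then rises strictly to $\kappa_*(\infty)=2$. Thus, in the variance term, the price of removing every upper restriction on growth is half of the sample. The lower bound applies to arbitrary sets, with no assumption of convexity, symmetry or finite dimension.

Much has been learned about sieves since 1987. Shen and Wong (1994) and Birgé and Massart (1998) obtain rates by balancing the size of the sieve against $n$. Barron, Birgé and Massart (1999) choose the index from the data by penalization. Blockwise Stein rules satisfy oracle inequalities with leading constant close to 1 [Cavalier and Tsybakov (2001)], so the loss found here is specific to maximum likelihood over a prescribed set.

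The MLE over a fixed set has been studied by Tsirel'son (1982), and for convex sets by Chatterjee (2014), Kur, Putterman and Rakhlin (2023) and Prasadan and Neykov (2024). Al-Ghattas (2026) shows that enlarging a convex set can lower the risk. The closest lower bounds we know are those of Bellec (2018), who shows that a seminorm penalty strong enough to suppress noise must bias large signals. For the particular rule of block soft thresholding, a factor 2 appears in Donoho, Johnstone and Montanari (2013). Our bound for convex sets is in the spirit of these two papers. Without convexity there is no such loss at a single sample size, and we know of no earlier result which recovers it by comparing two sample sizes.

Our constructions use two ideas from elsewhere. One is block shrinkage, as in the papers just cited. The other is that many small nuisance directions can act as a penalty. This is familiar in overparametrized regression [Bartlett, Long, Lugosi and Tsigler (2020); Kobak, Lomond and Sanchez (2020)] and underlies the "noise collector" of Moscoso, Novikov, Papanicolaou and Tsogka (2020).

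**Notation and definitions.** The norm of $\ell^2$ is $\|\cdot\|$, and $x_+=\max(x,0)$. We always write $\sigma=n^{-1/2}$. The letter $C$ denotes a constant which may change from line to line. The $j$th *block* of coordinates is $\{(j-1)^2+1,\dots,j^2\}$. It has $N_j=2j-1$ elements, and $b_{(j)}$ is the restriction of $b$ to it. The first $J$ blocks span $V_{J^2}$.

## 2. The model and the best constant.

Let $\{X_t,\ t\in T\}$ be a Gaussian process with known covariance $R$ and with mean $m$ in the reproducing kernel Hilbert space $\mathscr H(R,T)$. The set $T$ is arbitrary. We assume that $\mathscr H$ is separable and infinite-dimensional, fix an orthonormal basis $\{g_k\}$, and write $m=\sum a_kg_k$. Distances in $\mathscr H$ are then distances in $\ell^2$.

As in Beder [(1987), Lemma 2.3 and Corollary 2.3], the first $n$ of a sequence of independent paths yield a statistic

$$\bar U=a+\sigma\xi,$$

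where $\xi=(\xi_k)$ is a sequence of independent standard normal variables. The sequence $\xi$ depends on $n$, but its law does not. For fixed $n$ the laws of $\bar U$ are mutually equivalent. The log likelihood at $b$ is $nf(b)$, where

$$f(b)=\langle\bar U,b\rangle-\tfrac12\|b\|^2.$$

To treat arbitrary sets we need a version of the likelihood. We take $\langle u,b\rangle=\liminf_p\sum_{k\le p}u_kb_k$. This is positively homogeneous in each argument, and it satisfies $\langle u+\theta,b\rangle=\langle u,b\rangle+\langle\theta,b\rangle$ for $\theta\in\ell^2$. It is superadditive in $b$ where finite. On the sets we construct, the series almost surely converges uniformly.

An *MLE over* $\mathscr S\subset\ell^2$ is a Borel function of $\bar U$, with values in $\mathscr S$, which almost surely maximizes $f$ over $\mathscr S$, the maximum being finite. A *sieve* is an increasing sequence $\{\mathscr S_d\}$ with dense union, together with an MLE $\hat a_{dn}$ over $\mathscr S_d$ for every $d$ and $n$. It is *convex* if every $\mathscr S_d$ is convex.

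**DEFINITION 2.1.** Let $1\le K\le\infty$. A sieve *attains $\kappa$ with tolerance $K$* if there are nonrandom indices $d_\nu$ with the following property. For each $L<\infty$ there is a $C$ such that, for all sufficiently large integers $\nu$, the estimator $\hat a_{d_\nu n}$ satisfies (1.4) whenever $\|a\|\le L$ and $\nu/K\le n\le\nu$.

For $\kappa\ge1$ and $v\ge1$ put

$$\rho_\kappa(v)=\Big(v-\frac1v-\sqrt{\kappa-1+v^{-2}}\Big)_+,\qquad \Gamma(\kappa)=\sup_{y>1}\frac{2}{(y-1)^2}\int_1^y\rho_\kappa(v)\,dv.\tag{2.1}$$

The function $\rho_\kappa$ vanishes on $[1,\sqrt{\kappa+1}]$ and then increases strictly to infinity.

**LEMMA 2.1.** *$\Gamma$ is finite, continuous and strictly decreasing on $[1,2]$, and $\Gamma(\kappa)=1$ for $\kappa\ge2$.*

PROOF. As $v\to\infty$ we have $\rho_\kappa(v)=v-\sqrt{\kappa-1}+O(1/v)$. The ratio in (2.1) thus tends to 1 at infinity. It vanishes for $y\le\sqrt2$, so $1\le\Gamma<\infty$. If $\kappa\ge2$, then $\rho_\kappa(v)\le v-1$, and so $\Gamma(\kappa)=1$.

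If $\kappa<2$, then $\int_1^y(\rho_\kappa(v)-v+1)\,dv\to\infty$. Hence $\Gamma(\kappa)>1$, and the supremum is attained. Strict monotonicity follows, because $\rho_\kappa(v)$ decreases strictly in $\kappa$ wherever it is positive. Finally, $|\rho_\kappa-\rho_{\kappa'}|\le|\kappa-\kappa'|^{1/2}$ gives $|\Gamma(\kappa)-\Gamma(\kappa')|\le2|\kappa-\kappa'|^{1/2}/(\sqrt2-1)$. □

We may now define

$$\kappa_*(K)=\min\big\{\kappa\ge1:\ (1-K^{-1/2})\,\Gamma(\kappa)\le1\big\}.\tag{2.2}$$

By the lemma, $\kappa_*(K)=1$ exactly when $K\le K_0=(1-1/\Gamma(1))^{-2}$. Beyond $K_0$ it increases continuously and strictly to $\kappa_*(\infty)=2$. Since $\rho_1(v)=(v-2/v)_+$,

$$\Gamma(1)=\max_{y\ge\sqrt2}\frac{y^2-2-2\ln(y^2/2)}{(y-1)^2}.$$

Numerically, $\Gamma(1)\approx1.1290$ and $K_0\approx76.6$.

**THEOREM 2.1.** *Let $1\le K\le\infty$.*

(i) *If a sieve attains $\kappa$ with tolerance $K$, then $\kappa\ge\kappa_*(K)$. If the sieve is convex, then $\kappa\ge2$.*

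(ii) *One convex sieve attains every $\kappa>2$ with tolerance $\infty$.*

(iii) *If $K<\infty$ and $\kappa>\kappa_*(K)$, then some sieve attains $\kappa$ with tolerance $K$.*

*The sets in* (ii) *and* (iii) *are compact and finite-dimensional.*

The three parts are proved in Sections 3, 4 and 5, respectively.

## 3. MLE's at two sample sizes.

Fix a set $\mathscr S\subset\ell^2$ having MLE's $\hat a_{n_0}$ and $\hat a_n$ at sample sizes $n_0<n$. Fix also a dimension $D\ge1$. Put

$$\gamma=1-\sqrt{n_0/n},\qquad A=nE_0\|\hat a_{n_0}\|^2.$$

For $v\ge1$, let $B(v)$ be the average of $nE_a\|\hat a_n-a\|^2$ when $\sqrt n\,a$ has the $N(0,(v^2-1)I)$ distribution on $V_D$. We will show that $A$ and $B$ cannot both be small.

It is convenient to rescale, and to realize both estimators on the same sequence $\xi$. Write $\sqrt n\,\hat a_n=x(\sqrt n\,\bar U)$. For almost every $w$ under the law of $\xi$,

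$$x(w)\ \text{ maximizes }\ \langle w,x\rangle-\tfrac12\|x\|^2\ \text{ over }\sqrt n\,\mathscr S.$$

Let $\bar x$ be $\sqrt n\,\hat a_{n_0}$ evaluated at the data $\xi/\sqrt{n_0}$. Then $E\|\bar x\|^2=A$, and almost surely

$$\bar x\ \text{ maximizes }\ \langle\xi,x\rangle-\tfrac12(1-\gamma)\|x\|^2\ \text{ over }\sqrt n\,\mathscr S.\tag{3.1}$$

**LEMMA 3.1.** *Fix $\xi$ for which* (3.1) *holds with a finite maximum. Let $\theta\in\ell^2$, and let $x$ maximize $\langle\xi+\theta,x\rangle-\frac12\|x\|^2$ over $\sqrt n\,\mathscr S$. Then*

$$\|x\|\le\|\bar x\|+2\|\theta\|/\gamma.\tag{3.2}$$

*If $\mathscr S$ is convex and $\theta=0$, then also $(1-\gamma)\|\bar x\|\le\|x\|$.*

PROOF. Compare $x$ with $\bar x$ in each of the two maximization problems, and add the inequalities. The terms in $\xi$ cancel, leaving

$$\tfrac12\gamma(\|x\|^2-\|\bar x\|^2)\le\langle\theta,x-\bar x\rangle\le\|\theta\|(\|x\|+\|\bar x\|).$$

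This gives (3.2).

If $\mathscr S$ is convex, the two objectives are strongly concave on the segment from $x$ to $\bar x$, with moduli 1 and $1-\gamma$. With $\theta=0$, the same addition now gives

$$\gamma(\|\bar x\|^2-\|x\|^2)\ge(2-\gamma)\|\bar x-x\|^2\ge(2-\gamma)(\|\bar x\|-\|x\|)^2.$$

If $\|\bar x\|>\|x\|$, divide by the difference and rearrange. Otherwise there is nothing to prove. □

**THEOREM 3.1.** *Let $\kappa\ge1$ and $y>1$. If $B(v)\le\kappa D$ for $1\le v\le y$, then*

$$2\int_1^y\rho_\kappa(v)\,dv\le\frac{(y-1)^2}{\gamma}+\frac{\gamma A}{D}.\tag{3.3}$$

PROOF. We may assume $A<\infty$. Let $Z=(\xi_1,\dots,\xi_D,0,\dots)$. For real $v$ define

$$M(v)=\sup_{x\in\sqrt n\mathscr S}\Big\{\langle\xi,x\rangle+(v-1)\langle Z,x\rangle-\tfrac12\|x\|^2\Big\}.$$

The expression in braces is the objective in (3.1) plus $(v-1)\langle Z,x\rangle-\frac12\gamma\|x\|^2$. Bound these two parts separately, and use $M(1)\ge\langle\xi,\bar x\rangle-\frac12\|\bar x\|^2$. We get

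$$M(v)-M(1)\le\frac\gamma2\|\bar x\|^2+\frac{(v-1)^2}{2\gamma}\|Z\|^2.\tag{3.4}$$

Thus $M$ is almost surely a finite convex function.

For $v\ne0$ the law of $\xi+(v-1)Z$ is equivalent to that of $\xi$. Hence $x_v=x(\xi+(v-1)Z)$ almost surely attains $M(v)$, and then $\langle Z,x_v\rangle$ is a subgradient of $M$ at $v$. By Fubini's theorem, almost surely this holds for almost every $v$, and so

$$M(y)-M(1)=\int_1^y\langle Z,x_v\rangle\,dv.$$

By (3.2), $E\|x_v\|^2$ is locally bounded in $v$. We may therefore put $r(v)=D^{-1}E\langle Z,x_v\rangle$ and take expectations in (3.4):

$$2\int_1^yr(v)\,dv\le\frac{(y-1)^2}{\gamma}+\frac{\gamma A}{D}.$$

It remains to show that $r\ge\rho_\kappa$ on $[1,y]$.

First, $r(v)\ge0$. Indeed, subgradients are monotone, so $\langle Z,x_v\rangle\ge\langle Z,x_{-v}\rangle$ almost surely. Reversing the sign of $Z$ shows that $E\langle Z,x_{-v}\rangle=-E\langle Z,x_v\rangle$.

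Next, let $\theta=\sqrt n\,a$ have the prior defining $B(v)$. The marginal law of the data $\sqrt n\,\bar U$ is that of $\xi+(v-1)Z$. Given this value of the data, $\theta$ is normal on $V_D$ with mean $(v-1/v)Z$ and covariance $(1-v^{-2})I$. Consequently

$$
\begin{aligned}
B(v)&=E\|x_v-(v-1/v)Z\|^2+D(1-v^{-2})\\
&\ge D\big(r(v)-v+1/v\big)^2+D(1-v^{-2}).
\end{aligned}
$$

The last step is the Cauchy–Schwarz inequality, applied to the inner product with $Z$. Since $B(v)\le\kappa D$, we obtain $r(v)\ge v-1/v-\sqrt{\kappa-1+v^{-2}}$. □

**COROLLARY 3.1.** *Let $\kappa\ge1$ and $\gamma\Gamma(\kappa)>1$. There is a $c>0$, depending only on $\kappa$ and $\gamma$, such that*

$$\sup_{a\in V_D}E_a\|\hat a_n-a\|^2\le\frac{\kappa D}{n}\qquad\text{implies}\qquad E_0\|\hat a_{n_0}\|^2\ge\frac{cD}{n}.$$

PROOF. In (3.3), choose a $y$ for which the ratio in (2.1) exceeds $1/\gamma$. □

So an MLE which is too efficient on $V_D$ at one sample size must, at a much smaller sample size, have risk at least of order $D/n$ even when there is no signal.

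PROOF OF THEOREM 2.1(i). Apply Definition 2.1 with $L=1$. The minimax risk for the mean of $N(\theta,I_D)$ over a ball tends to $D$ as the radius tends to infinity [see, e.g., Bickel (1981)]. Taking $n=\nu\to\infty$ and $a\in V_D$ in (1.4), we get $D\le\kappa D+C$ for all $D$. Hence $\kappa\ge1$, which proves the first assertion for $K=1$.

Let $1<K<\infty$. For large $\nu$ take $\mathscr S=\mathscr S_{d_\nu}$, $n=\nu$ and $n_0=\lceil\nu/K\rceil$. Then $\gamma\to1-K^{-1/2}$. Inequality (1.4) at sample size $n_0$, with $a=0$ and $D=0$, gives

$$A\le CK.\tag{3.5}$$

Now fix $D$ and $y$. For $\theta\in V_D$, the rescaled risk $E\|x(\xi+\theta)-\theta\|^2$ is at most $\kappa D+C$ if $\|\theta\|\le\sqrt\nu$. By (3.2) it is always at most $2A+2(1+2/\gamma)^2\|\theta\|^2$. The contribution of $\|\theta\|>\sqrt\nu$ to $B(v)$ therefore tends to zero uniformly on $[1,y]$. For large $\nu$ we thus have $B(v)\le\kappa D+C+1$ there.

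Apply Theorem 3.1 with $\kappa+(C+1)/D$ in place of $\kappa$. Let $\nu\to\infty$, then let $D\to\infty$, and take the supremum over $y$. The result is $(1-K^{-1/2})\Gamma(\kappa)\le1$, that is, $\kappa\ge\kappa_*(K)$. Tolerance $\infty$ implies every finite tolerance, and so gives $\kappa\ge2$.

We used (1.4) at sample size $n_0$ only to obtain (3.5). For a convex sieve, Lemma 3.1 gives $A\le(n/n_0)E\|x(\xi)\|^2$. Then (3.5) follows, for every finite $K>1$, from (1.4) at $n=\nu$ alone. Hence $\kappa\ge2$ whatever the tolerance. □

## 4. Two sieves with no growth condition.

We call a sieve *freely consistent* if, for every $a\in\ell^2$,

$$\sup_{n\ge p,\ d\ge p}\|\hat a_{dn}-a\|\to0\quad\text{a.s. }P_a\text{ as }p\to\infty.$$

**THEOREM 4.1.** *The ellipsoids* (1.3) *form a freely consistent sieve.*

PROOF. The sets increase, and their union contains every finitely supported sequence. Put $w_k=k^{1+1/d}$. Almost surely $\sum\bar U_k^2/w_k<\infty$ and $\sum\bar U_k^2=\infty$. Hence

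$$F(\lambda)=\sum\frac{w_k\bar U_k^2}{(1+\lambda w_k)^2}$$

decreases continuously from $\infty$ to 0 on $(0,\infty)$. Let $\lambda=\lambda_{dn}$ solve $F(\lambda)=d$. The sequence $\bar U_k/(1+\lambda w_k)$ maximizes $f(b)-\frac12\lambda\sum w_kb_k^2$ term by term and meets the constraint with equality. It is therefore the MLE.

Write $W=\sigma\xi$. By exponential bounds for $\chi^2$ tails and the Borel–Cantelli lemma, almost surely for all large $n$,

$$\sum_{k\le p}W_k^2\le\frac{2p}{n}\quad\text{and}\quad\sum_{p<k\le2p}W_k^2\ge\frac{p}{2n}\qquad\text{for all integers }p\ge\sqrt n.\tag{4.1}$$

The first sum is then at most $4n^{-1/2}+2p/n$ for every $p$. Summation by parts gives

$$\sum c_kW_k^2\le4n^{-1/2}+\frac2n\sum c_k\qquad\text{whenever }1\ge c_k\downarrow0.\tag{4.2}$$

We first bound $\lambda$ from below. For large $n$ we have $\sum_{k>n}a_k^2\le1/25$, so (4.1) gives $\sum_{p<k\le2p}\bar U_k^2\ge p/(4n)$ for all $p\ge n$. Also $n^{-3/4}w_k\ge1$ for $k>n$. Summing over the ranges $2^{i-1}n<k\le2^in$,

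$$F(n^{-3/4})\ge\frac{n^{3/2}}4\sum_{k>n}\frac{\bar U_k^2}{w_k}\ge\frac{n^{1/2-1/d}}{32}\sum_{i\ge1}2^{-i/d}\ge\frac{d\,n^{1/2-1/d}}{32}.$$

Thus $\lambda\ge n^{-3/4}$ for all large $n$ and all $d\ge4$.

In the other direction, (4.2) and $\sum1/w_k\le1+d$ give, for each $\varepsilon>0$,

$$F(\varepsilon)\le\frac{\|a\|^2}{2\varepsilon}+\frac2{\varepsilon^2}\Big(4n^{-1/2}+\frac{2(1+d)}n\Big).$$

This is less than $d$ when $\min(n,d)$ is large. Hence $\lambda\to0$. Finally,

$$\|\hat a_{dn}-a\|^2\le2\sum\frac{W_k^2}{(1+n^{-3/4}k)^2}+2\sum a_k^2\min(1,\lambda k^2)^2.$$

The first term is $O(n^{-1/4})$ by (4.2). The second tends to zero by dominated convergence. □

**REMARK 4.1.** For (1.1), the corresponding function $F$ does not depend on $d$. With $n$ fixed and $d\to\infty$, we then have $\lambda\to0$ and $\|\hat a_{dn}\|\to\infty$. So Grenander's sieve is not freely consistent, although each of its sets lies inside the corresponding set (1.3).

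Our second sieve also has the best constant. Put

$$\tau_j=\sqrt{N_j}+2\sqrt{\ln j},\qquad\varphi(b)=\sum_j\tau_j\|b_{(j)}\|,$$

and note that $\sqrt j\le\tau_j\le3\sqrt{N_j}$. The compact convex sets

$$\mathscr S_d=\{b\in V_{d^2}:\ \varphi(b)\le d^{1/4}\}\tag{4.3}$$

form a sieve.

**THEOREM 4.2.** *The sieve* (4.3) *is freely consistent. For each $\varepsilon>0$ and $L<\infty$ there is a $C$ such that*

$$E_a\|\hat a_{dn}-a\|^2\le\frac{(2+\varepsilon)D+C}{n}+(1+\varepsilon)\sum_{k>D}a_k^2\tag{4.4}$$

*whenever $n\ge1$, $d\ge n^6$, $D\ge0$ and $\|a\|\le L$.*

Taking $d_\nu=\nu^6$ gives Theorem 2.1(ii).

For the proof we compare $\hat a_{dn}$ with the maximizer $\tilde a$ of $G=f-\sigma\varphi$ on $V_{d^2}$. This is the block soft thresholding estimator

$$\tilde a_{(j)}=\bar U_{(j)}-\Pi_j(\bar U_{(j)}),\qquad j\le d,$$

where $\Pi_j$ is the projection onto the ball of radius $\sigma\tau_j$. Direct calculation and strong concavity give

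$$G(\tilde a)=\tfrac12\|\tilde a\|^2,\qquad G(\tilde a)-G(b)\ge\tfrac12\|b-\tilde a\|^2\quad(b\in V_{d^2}).\tag{4.5}$$

For a vector $\theta$ in block $j$ we have $E\|\theta+\xi_{(j)}\|\le\sqrt{N_j}+\|\theta\|^2/(2\sqrt{N_j})$. The Gaussian concentration inequality therefore yields

$$P\Big(\|\theta+\xi_{(j)}\|>\tau_j+\frac{\|\theta\|^2}{2\sqrt{N_j}}+s\Big)\le j^{-2}e^{-s^2/2},\qquad s\ge0.\tag{4.6}$$

In particular, the independent variables $e_j=(\|\xi_{(j)}\|-\tau_j)_+$ satisfy $Ee_j^q\le C_qj^{-2}$ for $q\ge1$. Hence $\eta=(\sum e_j^2)^{1/2}$ has a finite fourth moment. The following bounds are of a standard kind.

**LEMMA 4.1.** *We have $\|\tilde a\|\le\|a\|+\sigma\eta$ and $E_a\varphi(\tilde a)\le C(\|a\|^2/\sigma+\sigma)$. For $0\le J\le d$,*

$$E_a\|\tilde a-a\|^2\le\sigma^2\Big(C+\sum_{j\le J}(N_j+\tau_j^2)\Big)+\sum_{k>J^2}a_k^2.\tag{4.7}$$

PROOF. For $j\le d$ we have $\|\tilde a_{(j)}\|=(\|\bar U_{(j)}\|-\sigma\tau_j)_+$. This is at most $\|a_{(j)}\|+\sigma e_j$. By (4.6), its expectation is at most $\|a_{(j)}\|^2/(2\sigma\sqrt{N_j})+C\sigma j^{-2}$. The first two assertions follow.

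Now work in one block and drop the index. The error is $\sigma\xi-\Pi(a+\sigma\xi)$. Projections are monotone, so

$$E\langle\xi,\Pi(a+\sigma\xi)\rangle=E\langle\xi,\Pi(a+\sigma\xi)-\Pi(a)\rangle\ge0.$$

The risk in the block is thus at most $\sigma^2(N+\tau^2)$.

The error is also the sum of $\sigma\xi-\Pi(\sigma\xi)$, of norm $\sigma e$, and $\Pi(\sigma\xi)-\Pi(a+\sigma\xi)$, of norm at most $\min(\|a\|,2\sigma\tau)$. So the risk is at most $\|a\|^2+\sigma^2E(e^2+4\tau e)$, and these expectations are summable over the blocks. Use the first bound for $j\le J$ and the second for $J<j\le d$. □

The next lemma shows that the last block turns the constraint in (4.3) into the penalty $\sigma\varphi$. Put $\zeta_d=d^{-1/4}(\tau_d-\|\xi_{(d)}\|)_+$. The moments of $\sqrt{N_d}-\|\xi_{(d)}\|$ are bounded in $d$, so

$$E\zeta_d^q\le C_qd^{-q/4}(1+\ln d)^{q/2}.\tag{4.8}$$

**LEMMA 4.2.** *Almost surely, for every $b\in\mathscr S_d$,*

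$$G(\hat a_{dn})\ge G(b)-\sigma\zeta_d-d^{-1/4}\|a-b\|-\tfrac12d^{-1/2}.$$

PROOF. Let $z=\xi_{(d)}/\|\xi_{(d)}\|$ and $s=(d^{1/4}-\varphi(b))/\tau_d$. Then $0\le s\le d^{-1/4}$ and $b+sz\in\mathscr S_d$. Hence

$$f(\hat a_{dn})\ge f(b+sz)=f(b)+s\sigma\|\xi_{(d)}\|+s\langle a-b,z\rangle-\tfrac12s^2.$$

Now use $s\|\xi_{(d)}\|\ge d^{1/4}-\varphi(b)-\zeta_d$ and $G(\hat a_{dn})\ge f(\hat a_{dn})-\sigma d^{1/4}$. □

PROOF OF THEOREM 4.2. By (4.8) with $q=8$, the variable $\sup_d\zeta_d$ has a finite eighth moment. Its law, like that of $\eta$, does not depend on $n$. Markov's inequality and the Borel–Cantelli lemma give $\sigma\eta\to0$ and $\sigma\sup_d\zeta_d\to0$ almost surely.

For $x\in V_{d^2}$ we have $\langle\xi,x\rangle-\varphi(x)\le\eta\|x\|$, and so

$$G(x)\le\tfrac12(\|a\|^2-\|x-a\|^2)+\sigma\eta\|x\|.$$

Fix a finitely supported $b$. Then $b\in\mathscr S_d$ for large $d$, and $G(b)\to\frac12(\|a\|^2-\|b-a\|^2)$ almost surely as $n\to\infty$. By Lemma 4.2, as $\min(n,d)\to\infty$,

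$$\|\hat a_{dn}-a\|^2\le\|b-a\|^2+2\sigma\eta\|\hat a_{dn}\|+o(1).$$

The upper limit of $\|\hat a_{dn}-a\|$ is therefore at most $\|b-a\|$. Letting $b\to a$ along a sequence proves free consistency.

For (4.4), apply Lemma 4.2 with $b=\tilde a$ if $\varphi(\tilde a)\le d^{1/4}$, and with $b=0$ otherwise. By (4.5),

$$\|\hat a_{dn}-\tilde a\|^2\le\|\tilde a\|^2\,1\{\varphi(\tilde a)>d^{1/4}\}+2\sigma\zeta_d+2d^{-1/4}(\|a\|+\|\tilde a\|)+d^{-1/2}.$$

Let $d\ge n^6$ and $\|a\|\le L$. By Lemma 4.1 and Markov's inequality, the first term has expectation at most $C\sqrt n\,d^{-1/4}+2\sigma^2E\eta^2\le C/n$. The other terms also have expectation at most $C/n$, since $E\zeta_d\le Cd^{-1/6}$. Thus

$$E_a\|\hat a_{dn}-\tilde a\|^2\le C/n.$$

The sum over $j$ in (4.7) is $(2+o(1))J^2$. If $D\le d^2$, take $J=\lceil\sqrt D\,\rceil$. If $D>d^2$, take $J=d$ and bound the tail by $L^2\le L^2\sqrt D/n$. In both cases

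$$E_a\|\tilde a-a\|^2\le\frac{(2+\varepsilon)D+C}{n}+\sum_{k>D}a_k^2.$$

Combine the last two bounds by means of

$$\|x+x'\|^2\le(1+\varepsilon)\|x\|^2+(1+1/\varepsilon)\|x'\|^2,\tag{4.9}$$

and rename $\varepsilon$. □

**EXAMPLE** (*continued*). Suppose the mean of the Wiener process satisfies $\sum k^{2s}a_k^2\le L^2$ for some $s>0$. Taking $D$ of order $n^{1/(2s+1)}$ in (4.4) gives the minimax rate $E\int(\hat m'-m')^2=O(n^{-2s/(2s+1)})$. The sieve does not depend on $s$ or $L$, and any $d\ge n^6$ will do.

## 5. Attaining the bound for finite tolerance.

Fix $K<\infty$ and $\kappa\in(\kappa_*(K),2)$. We will construct a sieve which attains $\kappa+\varepsilon$ with tolerance $K$ for every $\varepsilon>0$. This suffices for Theorem 2.1(iii).

The proof of Theorem 3.1 suggests the construction. At the largest sample size, a block whose normalized length is $v$ should be shrunk to length $\rho_\kappa(v)$. We first find a penalty which does this, and then a set which imitates the penalty.

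Let $Y:[0,\infty)\to[\sqrt{\kappa+1},\infty)$ be the inverse of $\rho_\kappa$. Put

$$p(r)=Y(r)-r,\qquad h(r)=\int_0^rp(s)\,ds.$$

Then $p=1/Y+\sqrt{\kappa-1+Y^{-2}}$. So $p$ is continuous, and

$$0<p(r)\le p(0)=\sqrt{\kappa+1},\qquad p(r)^2-\frac{2p(r)}{r+p(r)}=\kappa-1.\tag{5.1}$$

**LEMMA 5.1.** *There is a $\delta>0$ such that $h(r)\ge(1+\delta)r-r^2/(2\sqrt K)$ for all $r\ge0$.*

PROOF. By Young's inequality, for every $y\ge1$,

$$\tfrac12r^2+h(r)=\int_0^rY(s)\,ds\ge yr-\int_1^y\rho_\kappa(v)\,dv.$$

The choice $y=1+r/\Gamma(\kappa)$ gives the lower bound $r+r^2/(2\Gamma(\kappa))$, by (2.1). The choice $y=\sqrt2$ gives the lower bound $\sqrt2\,r$. By Lemma 2.1, $\beta=(1-K^{-1/2})\Gamma(\kappa)$ lies in $[0,1)$. Average the two bounds with weights $\beta$ and $1-\beta$, and take $\delta=(1-\beta)(\sqrt2-1)$. □

Let $\omega=d^{-1/2}$, and define a penalty on $V_{d^2}$ by

$$\psi_d(b)=\omega\sum_{j\le d}N_j\,h\Big(\frac{\|b_{(j)}\|}{\omega\sqrt{N_j}}\Big).$$

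**LEMMA 5.2.** *Let $d/K\le n\le d$. Almost surely $f-\sigma\psi_d$ has a unique maximizer $\tilde a$ on $V_{d^2}$, and $\|\tilde a_{(j)}\|\le\|\bar U_{(j)}\|$ for each $j$. For all $a\in\ell^2$ and $0\le J\le d$,*

$$E_a\|\tilde a-a\|^2\le\frac{\kappa J^2+7J^{3/2}+C}{n}+C\sum_{k>J^2}a_k^2,\tag{5.2}$$

*where $C$ depends only on $\kappa$ and $K$.*

PROOF. The problem separates into blocks, so we fix one and drop its index. Write $\sigma=u\omega$, where $1\le u\le\sqrt K$, and $\|\bar U\|=y\omega\sqrt N$. Any maximizer is a nonnegative multiple of $\bar U$. Its length is $r\omega\sqrt N$, where $r\ge0$ maximizes

$$yr-\tfrac12r^2-uh(r).$$

The maximum is a finite convex function of $y$, and each maximizing $r$ is a subgradient of it. So $r$ is unique except for countably many $y$, and hence almost surely. Lemma 5.1 shows that

$$r=0\quad\text{if }y<u(1+\delta).\tag{5.3}$$

The first-order condition says that either $r=0$ and $y\le u\sqrt{\kappa+1}$, or $r>0$ and $y=r+up(r)$. Put $w=1-r/y$ and $q=(y-r)/u$. Then $0\le w\le1$, $\tilde a=(1-w)\bar U$ and $w\|\bar U\|=\sigma q\sqrt N$. Moreover

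$$0\le q\le\sqrt3,\qquad q^2-2w\le\kappa-1.\tag{5.4}$$

If $r=0$, this holds because $w=1$ and $q\le\sqrt{\kappa+1}$. If $r>0$, it follows from (5.1), because $q=p(r)$ and $w=up(r)/(r+up(r))\ge p(r)/(r+p(r))$.

Expanding $\tilde a-a=\sigma\xi-w\bar U$, we find

$$\|\tilde a-a\|^2=\sigma^2N(1+q^2-2w)+\sigma^2(1-2w)(\|\xi\|^2-N)-2w\sigma\langle\xi,a\rangle.$$

The first term is at most $\kappa\sigma^2N$ by (5.4). The second has expectation at most $\sigma^2\sqrt{2N}$. For the third, note that

$$w\|a\|\le w\|\bar U\|+\sigma\|\xi\|\le\sigma(\sqrt{3N}+\|\xi\|),$$

and that $\langle\xi,a\rangle/\|a\|$ is standard normal if $a\neq0$. By the Cauchy–Schwarz inequality, the third term has expectation at most $2(\sqrt3+1)\sigma^2\sqrt N$. Altogether, in one block,

$$E\|\tilde a-a\|^2\le\sigma^2(\kappa N+7\sqrt N).\tag{5.5}$$

We need a second bound in terms of the signal. If $\|a\|\ge\frac12\delta\sigma\sqrt N$, then (5.5) is at most $36\|a\|^2/\delta^2$. Otherwise, by (5.3), $\tilde a=0$ unless $\|\xi\|\ge(1+\delta/2)\sqrt N$. Since $\tilde a-a$ is a convex combination of $-a$ and $\sigma\xi$, in either case

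$$E\|\tilde a-a\|^2\le C\|a\|^2+\sigma^2E\big[\|\xi\|^2;\ \|\xi\|\ge(1+\delta/2)\sqrt N\big].\tag{5.6}$$

The last expectation decreases exponentially in $N$, and so is summable over the blocks. Use (5.5) for $j\le J$ and (5.6) for $J<j\le d$, noting that $\sum_{j\le J}\sqrt{N_j}\le J^{3/2}$. □

**LEMMA 5.3.** *Fix $d$, and let $\mathscr S'$ be a compact subset of some $V_i$. There is a compact subset $\mathscr S$ of some $V_{i'}$, containing $\mathscr S'$ and $\{b\in V_{d^2}:\|b\|\le d^{1/4}\}$, with MLE's $\hat a_n$ such that*

$$E_a\|\hat a_n-\tilde a\|^2\le1/d\qquad\text{whenever }\|a\|\le d^{1/4}\text{ and }d/K\le n\le d.$$

PROOF. Only finitely many $n$ are involved, and $\|\tilde a\|\le\|a\|+(\sum_{k\le d^2}\xi_k^2)^{1/2}$. So we can choose $L\ge d^{1/4}$ such that $\mathscr S'$ lies in the ball of radius $L$ and, for all the $a$ and $n$ in question,

$$E_a\big[(2\|\tilde a\|+1)^2;\ \|\tilde a\|>L\big]\le1/(2d).\tag{5.7}$$

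Let $Q$ be the closed ball of radius $L$ in $V_{d^2}$. For an integer $l$ with $l^{1/4}\ge\max_Q\psi_d$, let $F_l$ be the span of the $l$ coordinates following the first $d^2$. Put

$$s(b)=\frac{l^{1/4}-\psi_d(b)}{\sqrt l},\qquad\mathscr S=\mathscr S'\cup\{b+c:\ b\in Q,\ c\in F_l,\ \|c\|\le s(b)\}.$$

Here $0\le s(b)\le l^{-1/4}$. The set $\mathscr S$ is compact and finite-dimensional, so Borel MLE's exist for every sample size. It contains $\mathscr S'$ and $Q$. We show that it works when $l$ is large.

Fix $n$, and let $l\to\infty$ under $P_0$. The projection of $\bar U$ on $F_l$ has length $\sigma\sqrt l+O_P(1)$. Therefore, uniformly in $b\in Q$,

$$\max_{c\in F_l,\ \|c\|\le s(b)}f(b+c)=\sigma l^{1/4}+f(b)-\sigma\psi_d(b)+o_P(1).$$

This tends to infinity, while the maximum of $f$ on $\mathscr S'$ does not depend on $l$. So, with probability tending to 1, $\hat a_n=\hat b+\hat c$, where $\|\hat c\|\le l^{-1/4}$ and $\hat b$ maximizes $f-\sigma\psi_d$ on $Q$ to within $o_P(1)$.

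On the event $\|\tilde a\|\le L$, this continuous function has the unique maximizer $\tilde a$ on the compact set $Q$. Hence

$$\Delta_l=\|\hat a_n-\tilde a\|^2\,1\{\|\tilde a\|\le L\}\to0$$

in $P_0$-probability. Also $\Delta_l\le(2L+1)^2$. The likelihood ratio of $P_a$ to $P_0$ has second moment $e^{n\|a\|^2}$, so

$$E_a\Delta_l\le e^{n\|a\|^2/2}(E_0\Delta_l^2)^{1/2}\to0$$

uniformly for $\|a\|\le d^{1/4}$.

On the event $\|\tilde a\|>L$ we have $\|\hat a_n\|\le L+1\le\|\tilde a\|+1$, and (5.7) applies. □

PROOF OF THEOREM 2.1(iii). Start with $\mathscr S_0=\{0\}$, and obtain $\mathscr S_d$ from $\mathscr S'=\mathscr S_{d-1}$ by Lemma 5.3. The sets increase and have dense union.

Let $d/K\le n\le d$ and $\|a\|\le d^{1/4}$. If $D\le d^2$, use (5.2) with $J=\lceil\sqrt D\,\rceil$. If $D>d^2$, use it with $J=d$, and bound the tail by $d^{1/2}\le D^{3/4}/n$. In both cases

$$E_a\|\tilde a-a\|^2\le\frac{\kappa D+CD^{3/4}+C}{n}+C\sum_{k>D}a_k^2.$$

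Since $1/d\le1/n$, Lemma 5.3 and (4.9) show that $\hat a_{dn}$ satisfies (1.4) with any constant greater than $\kappa$, and with $C$ independent of $d$. Taking $d_\nu=\nu$ completes the proof. □

## 6. Conclusion.

The growth conditions of Geman and Hwang and of Beder are features of their particular sieves. For any known covariance with a separable, infinite-dimensional reproducing kernel Hilbert space, there are convex sieves which need no such condition. One of them, once its index is large enough, has risk within a factor $2+\varepsilon$ of that of the best subspace (1.2), up to a term $O(1/n)$ on bounded sets of means. In the sense of Definition 2.1, no sieve of unlimited tolerance improves the factor 2, and (2.2) describes exactly what is gained by limiting the tolerance.

The lower bound concerns nonrandom indices and risk bounds which are uniform on balls. It does not apply to an index chosen from the data, and it makes no assertion about the asymptotic risk at a single fixed mean. We have identified $\kappa_*(K)$ as an infimum and have not decided whether it is attained. The sets of Section 5 have very large dimension, and it would be of interest to know how far this can be reduced.
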